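# Temporal replication in decorated block models with slowly mixing edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much $T$ snapshots of a network on $n$ nodes improve the estimation of its contact probabilities. The nodes fall into at most $k$ blocks, $4\le k\le n$, and the edges are independent stationary binary processes with strong mixing coefficients at most $t^{-a}$, $a>1$. Time averages then have variance $O(1/T)$, as they do for independent snapshots. For unrestricted block sizes we find the minimax mean squared error for all $n$, $k$ and $T$, up to constants depending on $a$. When $T^a\le k$, its clustering term is $\log k/(n\log(eT))$ rather than $\log k/(nT)$. If every block has at least a large constant times $\log(nT)/\log(eT)$ nodes, a new, computationally expensive estimator recovers the independent-snapshot rate. Finally, unconstrained least squares on a real-valued edge summary can be polynomially suboptimal in both settings, whichever summary is chosen. For $T^a\le k\le\sqrt n$ its worst-case error is at least of order $1/n$.

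## 1 Introduction

Face-to-face contacts recorded by proximity sensors have very uneven durations: most are brief, while a few last orders of magnitude longer (Cattuto et al., 2010). Within a finite window, a long accidental contact looks like a permanent tie. This is unlikely for any given pair of individuals, but a method that searches for communities examines all pairs at once.

Dufour and Olhede (2026) model such data by decorated graphons, which attach the law of a binary time series to each pair of nodes. They summarize each edge series separately and then fit a block model to the summaries by least squares. For summaries with bias $\beta$ and sub-Gaussian norm $\psi$, their Theorem 3.1 bounds the error by a multiple of $\psi^2(k^2/n^2+\log k/n)+\beta^2$. For independent snapshots this becomes

$$r_0=\frac1T\Big(\frac{k^2}{n^2}+\frac{\log k}{n}\Big).$$

They leave open whether their sub-Gaussian condition is necessary, and their Remark 3.2 argues that separating the two stages costs nothing in a block model. We examine both points for edges that forget their past at a polynomial rate.

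The static rate is due to Gao et al. (2015), with extensions to sub-Gaussian noise by Gao et al. (2016) and to sparse graphs by Klopp et al. (2017). The closest upper bound is that of Donier-Meroz et al. (2023). It covers bipartite models with Bernstein-type noise, including averages of independent snapshots, under a lower bound on the block sizes. Pensky (2019) treats conditionally independent snapshots with time-varying probabilities, and Avrachenkov et al. (2020) study community recovery with Markov edges. For sparse vectors, Comminges et al. (2021) showed that heavy tails change the minimax rate. Our problem differs from theirs in that the whole time series is available, so the tails of a summary are partly the statistician's choice.

We obtain three results under polynomial mixing. Theorem 3.1 gives the minimax rate over all estimators, which can be much slower than $r_0$. Theorem 3.2 shows that a logarithmic lower bound on the block sizes restores $r_0$. Theorem 4.1 shows that no real-valued first stage lets the two-stage procedure attain these rates in general.

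Section 2 sets out the model, Section 3 gives the estimator and the minimax rates, and Section 4 treats two-stage procedures and smooth graphons. Section 5 discusses limitations. All proofs are in the supplement.

## 2 From Independent Snapshots to Mixing Edges

For each unordered pair $e=\{i,j\}$ of distinct nodes we observe $A_e^{(1)},\dots,A_e^{(T)}\in\{0,1\}$. Different pairs are independent, as in a decorated graphon model given the latent variables.

**Assumption 1 (Polynomial mixing).** Fix $a>1$. Each edge process is stationary, and

$$|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|\le t^{-a}$$

for all $s,t\ge1$, all $F\in\sigma(A_e^{(u)}:u\le s)$ and all $F'\in\sigma(A_e^{(u)}:u\ge s+t)$.

The target is the array of contact probabilities $\theta_e=\mathbb P(A_e^{(1)}=1)$. Norms and inner products of arrays are Euclidean, with sums over unordered pairs. Since the autocovariances are summable, the time average $\lambda_e=T^{-1}\sum_tA_e^{(t)}$ has variance at most $C/T$.

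**Definition 2.1.** A *$(k,h)$-partition* of $[n]$ has at most $k$ blocks, each with at least $h$ nodes. In a *$(k,h)$-block model*, Assumption 1 holds and the law of an edge depends only on the pair of blocks it joins in some $(k,h)$-partition. Let $\Theta_{k,h}$ be the set of $[0,1]$-valued arrays that are constant on the block pairs of such a partition. The minimax risk is

$$\mathcal R(h)=\inf_{\check\theta}\ \sup\ n^{-2}\,\mathbb E\|\check\theta-\theta\|^2,$$

where the supremum is over $(k,h)$-block models and $\check\theta$ is any function of all the snapshots.

The case $h=1$ leaves the partition unrestricted, as in Theorem 3.1 of Dufour and Olhede. Throughout, $4\le k\le n$ and $T\ge1$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $a$.

## 3 Minimax Estimation of Mixing Graph-Valued Processes

### 3.1 The Estimator

We keep two summaries of each edge. The time average $\lambda_e$ is unbiased but may have heavy tails. The *pilot* $\eta_e$ is a median of averages over a fixed number of separated subwindows (Lemma A.1). It has lighter tails but may be biased.

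Choose $\psi=C/\sqrt T$ so that $\operatorname{Var}\lambda_e\le\psi^2$ and $\mathbb E|\eta_e-\theta_e|\le\psi$. Put $\delta=100\psi$, and let $\phi$ be the projection of $\mathbb R$ onto $[-\delta^2,\delta^2]$. Two candidate arrays $x,y$ are compared through

$$\Gamma(x,y)=\sum_e\phi\big((\lambda_e-x_e)^2-(\lambda_e-y_e)^2\big)+\sum_e\big((x_e-y_e)^2-\delta^2\big)_+\operatorname{sign}\big(|\eta_e-x_e|-|\eta_e-y_e|\big).$$

Small differences are judged by the time average, and large differences by a weighted vote of the pilots. Our estimator $\tilde\theta$ minimizes $x\mapsto\sup_{y\in\Theta_{k,h}}\Gamma(x,y)$ over $\Theta_{k,h}$, to within $1/T$.

Minimizing the worst of a family of bounded comparisons follows Audibert and Catoni (2011) and Baraud et al. (2017). The median of means goes back to Nemirovsky and Yudin (1983). The vote is what gives control of the full squared error here, rather than a truncated version of it.

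### 3.2 Convergence Rates

Let $d_*>0$ be the unique solution of $d\,(k/n)^{1/d}=nT^{-a}$, and set

$$g=\begin{cases}\dfrac{\log k}{n\log(eT)},&T^a\le k,\\[2mm] kd_*/n^2,&k<T^a\le n^2/k,\\[1mm] T^{-a},&T^a>n^2/k.\end{cases}$$

In the middle regime, $\max\{1,nT^{-a}\}\le d_*\le\max\{enT^{-a},\log(n/k)\}$. Also put

$$h_0=40000\,\frac{\log(nT)}{\log(eT)},$$

where the constant has not been optimized.

**Proposition 3.1.** *Suppose the edges are independent and satisfy Assumption 1, with no block structure assumed. For $1\le h\le n$,*

$$\frac{\mathbb E\|\tilde\theta-\theta\|^2}{n^2}\le C\Big(\min_{\theta^*\in\Theta_{k,h}}\frac{\|\theta-\theta^*\|^2}{n^2}+r_0+g\,\mathbf 1\{h<h_0\}\Big).$$

**Theorem 3.1.** *For $a>1$, $4\le k\le n$ and $T\ge1$,*

$$\mathcal R(1)\asymp r_0+g.$$

*In particular, if $T^a\le k$, then*

$$\mathcal R(1)\asymp\frac{k^2}{n^2T}+\frac{\log k}{n\log(eT)}.\tag{1}$$

*The lower bound already holds when every edge is a first-order Markov chain satisfying Assumption 1.*

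In (1), replication divides the cost of the block parameters by $T$, but the cost of clustering only by $\log(eT)$. Hence the sub-Gaussian norm in the theorem of Dufour and Olhede cannot be replaced by a standard deviation, even if the estimator is changed.

The source of the term $g$ is as follows. Assumption 1 allows an edge that is almost always off to stay on for the whole window with probability of order $T^{-a}$. Such edges form a random graph, and its stars can be confused with permanent ties to a very small block. The next theorem quantifies how small the block must be.

**Theorem 3.2.** *Let $a>1$, $k\ge4$, $T\ge1$ and $kh\le n/2$.*

1. *If $h\ge h_0$, then $\mathcal R(h)\asymp r_0$.*
2. *If $1\le h\le c\log k/\log(eT)$, then $\mathcal R(h)$ has the order in (1).*

**Remark 3.1 (Critical block size).** If $k$ is a fixed power of $n$ and $T^a\le k$, both thresholds have order $\log n/\log(eT)$. The transition between the two rates is then located up to a constant factor.

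## 4 Applications to Decorated Graphon Estimation

### 4.1 Two-Stage Procedures

Given any $\Lambda:\{0,1\}^T\to\mathbb R$, let $\hat\theta^\Lambda$ minimize $\sum_e(x_e-\Lambda(A_e))^2$ over real arrays $x$ with at most $k$ blocks. This is the estimator of Dufour and Olhede for a scalar parameter.

**Theorem 4.1.** *Let $a>1$, $4\le k\le n$ and $T\ge1$. For every $\Lambda$, possibly depending on $(n,k,T,a)$, there is a one-block model with Markov edges satisfying Assumption 1 for which*

$$\frac{\mathbb E\|\hat\theta^\Lambda-\theta\|^2}{n^2}\ge\frac cn\min\Big\{1,\frac{k\wedge\sqrt n}{T^a}\Big\}^{2/(a+1)}.$$

A summary that discounts long contacts is biased, and averaging within blocks does not remove the bias. A summary that counts them takes occasional large values, which least squares fits. The theorem shows that no compromise avoids both effects.

**Remark 4.1 (The cost of separating the stages).** Take $k=\lfloor\sqrt n\rfloor$, $h=\lfloor n/(2k)\rfloor$ and $T=\lfloor k^{1/a}\rfloor$, with $n$ large. The minimax risk is of order $\log n/(nT)$, while every $\hat\theta^\Lambda$ has worst-case risk at least $c/n$. The ratio is at least $cn^{1/(2a)}/\log n$, although all true blocks are large.

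For unrestricted blocks, take $k\asymp T^{a-1}$ and $n\ge k^2T^2$, with $T$ large. Then $\mathcal R(1)\asymp\log k/(nT)$, and the ratio is at least $cT^{(a-1)/(a+1)}/\log T$.

The chains used here do not have uniformly bounded mixing times, so there is no conflict with the Markov chain theorem of Dufour and Olhede.

### 4.2 Hölder-Smooth Graphons

**Corollary 4.1.** *Let the network be drawn from a decorated graphon with i.i.d. uniform latent variables, whose values satisfy Assumption 1. Suppose its contact probability $w$ obeys $|w(x,y)-w(x',y')|\le M(|x-x'|+|y-y'|)^\alpha$ with $0<\alpha\le1$. Then there is an estimator $\check\theta$ with*

$$\frac{\mathbb E\|\check\theta-\theta\|^2}{n^2}\le C_{a,\alpha,M}\min\Big\{\frac1T,\ (n^2T)^{-\alpha/(\alpha+1)}+\frac{\log n}{nT}\Big\}.$$

For independent snapshots of a bipartite graph, bounds of this type follow from Donier-Meroz et al. (2023). The corollary requires only polynomial mixing. It also shows that the static lower bound $n^{-2\alpha/(\alpha+1)}$ does not persist as $T$ grows, contrary to the discussion following Theorem 3.2 of Dufour and Olhede.

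## 5 Discussion

Under polynomial mixing, the value of a longer window depends on the size of the smallest community. When communities are large, the independent-snapshot rate is attainable, but in general not by least squares on a single real summary.

Several questions remain. We do not determine $\mathcal R(h)$ between the two thresholds of Theorem 3.2, nor treat $a\le1$. Theorem 4.1 does not cover vector summaries followed by a refitting step, or least squares with constrained block sizes. Corollary 4.1 is an upper bound only. Finally, $\tilde\theta$ uses $(a,k,h)$ and searches over partitions, and we give no efficient algorithm for it.

---

# Supplement

Section A proves Proposition 3.1, which gives the upper bounds in Theorems 3.1 and 3.2. Section B proves the lower bounds, and Section C proves the results of Section 4. We write $q=T^{-a}$ and $m=n/k$, and $\varepsilon_e$ denotes independent random signs.

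## A Proofs of the Upper Bounds

We use three standard inequalities.

**Contraction** (Meir & Zhang, 2003). If each $f_e$ is $Y_e$-Lipschitz and $H$ is any function, then

$$\mathbb E_\varepsilon\sup_D\Big\{\sum_e\varepsilon_ef_e(D_e)-H(D)\Big\}\le\mathbb E_\varepsilon\sup_D\Big\{\sum_e\varepsilon_eY_eD_e-H(D)\Big\}.$$

**Talagrand's inequality** (Klein & Rio, 2005). Let $Z$ be the supremum of a separable family of sums of centered functions of independent variables. If each summand is bounded in absolute value by $b$ and each sum has variance at most $v$, then

$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\{-x^2/(2v+4b\,\mathbb EZ+3bx)\}.$$

**Freedman's inequality** (Freedman, 1975). Let $M$ be a martingale started at $0$, with increments bounded by $b$ and predictable variation $\langle M\rangle$. Then

$$\mathbb P\big(|M|\ge\sqrt{2vx}+bx,\ \langle M\rangle\le v\big)\le2e^{-x}.$$

### A.1 The Pilot

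**Lemma A.1.** *There is a statistic $\eta_e\in[0,1]$, whose definition depends only on $(a,T)$, such that $\zeta_e=|\eta_e-\theta_e|$ satisfies*

$$\mathbb P(T\zeta_e^2>C_1x)\le C_1(e^{-x}+q)\qquad\text{for all }x\ge1.$$

*Proof.* We first prove a weak bound of Fuk–Nagaev type (see Rio, 2017) for the centered sum $S_L$ over a window of length $L$. Fix $\gamma\in(1/(2a),1/2)$. Cut the window into at most $2L/b$ segments of length $b=\lceil L^\gamma\rceil$, the last possibly shorter. Let $B_j$ be the centered sum over segment $j$, and let $\mathcal F_j$ be generated by the first $j$ segments (trivial for $j\le0$).

The covariance inequality for strongly mixing sequences gives $\mathbb E|\mathbb E[V|\mathcal F_{j-2}]-\mathbb EV|\le4b^{-a}\|V\|_\infty$ for any function $V$ of segment $j$. Hence

$$\sum_j\mathbb E\big|\mathbb E[B_j|\mathcal F_{j-2}]\big|\le8Lb^{-a},\qquad\sum_j\mathbb E\big|\mathbb E[B_j^2|\mathcal F_{j-2}]-\mathbb EB_j^2\big|\le8Lb^{1-a}.$$

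Also $\sum_j\mathbb EB_j^2\le CL$. Put $\gamma'=\min\{a\gamma-1/2,(a-1)\gamma\}>0$. By Markov's inequality, outside an event of probability $16L^{-\gamma'}$, the absolute conditional means sum to at most $\sqrt L$ and the conditional second moments sum to at most $CL$.

Apply Freedman's inequality to $B_j-\mathbb E[B_j|\mathcal F_{j-2}]$, separately for even and odd $j$. For $1\le x\le L/b^2$ this gives

$$\mathbb P(|S_L|>C\sqrt{Lx})\le\omega(x):=4e^{-x}+CL^{-\gamma'}.$$

Since $e^{-L/b^2}\le CL^{-\gamma'}$, monotonicity extends the bound to all $x\ge1$ after enlarging $C$. If $L<b^2$, then $L$ is bounded and the bound is trivial.

Now let $J=\lceil a/\gamma'\rceil$ and $L=\lfloor T/(4J)\rfloor$. Define $\eta_e$ as the median of the averages over $2J-1$ windows of length $L$, separated by gaps of length $L$. If the median errs by more than $C\sqrt{x/L}$, so do at least $J$ of the averages. By repeated use of Assumption 1, this has probability at most

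$$4^J\big(\omega(x)^J+JL^{-a}\big)\le C(e^{-x}+q).$$

For $T<4J$, take $\eta_e=\lambda_e$. ∎

Call an edge *bad* if $T\zeta_e^2>C_2\log(eT)$, and let $S$ be the set of bad edges. Write $\zeta^{\rm b}_e=\zeta_e\mathbf 1\{e\in S\}$ and $\zeta^{\rm g}_e=\zeta_e-\zeta^{\rm b}_e$. Put $\nu=1/2500$. For $C_2$ large enough,

$$\mathbb P(e\in S)\le p:=\min\Big\{2C_1q,\ \frac{\nu}{4e^2T}\Big\},\qquad\mathbb E\exp\{cT(\zeta^{\rm g}_e)^2\}\le2.\tag{A.1}$$

The bound $2C_1q$ holds once $C_2\ge aC_1$. Because $a>1$, it implies the other bound on $\mathbb P(e\in S)$ for $T\ge T_0(a)$. For smaller $T$ there are no bad edges if $C_2\ge T_0$. Finally, for $y\le C_2\log(eT)$ we have $q\le e^ae^{-ay/C_2}$, so $T(\zeta_e^{\rm g})^2$ has an exponential tail. In particular $\mathbb E\zeta_e\le C/\sqrt T$, as required in Section 3.1.

### A.2 The Oracle Inequality

*Proof of Proposition 3.1.* Fix $\theta^*\in\Theta_{k,h}$ and let $D$ range over $\Theta_{k,h}-\theta^*$. Put

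$$\mu=\theta-\theta^*,\qquad X_e=\lambda_e-\theta_e,\qquad\varphi_e(x)=\phi(x^2-2xX_e),\qquad w_e=(D_e^2-\delta^2)_+.$$

We first claim that

$$\mathbb E\varphi_e(x)\ge\min(x^2,\delta^2)-x^2/24.\tag{A.2}$$

If $|x|\ge\delta/2$, then $|\mathbb E\varphi_e(x)-\phi(x^2)|\le2|x|\psi\le x^2/25$. If $|x|<\delta/2$, clipping lowers $x^2-2xX_e$ by at most

$$(2|xX_e|-3\delta^2/4)_+\le4x^2X_e^2/(3\delta^2),$$

whose mean is below $x^2/24$. This proves (A.2).

In $\Gamma(\theta^*+D,\theta^*)$, the sign at $e$ is $+1$ unless $|\eta_e-\theta^*_e|\ge|D_e|/2$. In that case $|D_e|\le4\zeta_e$ or $|D_e|\le4|\mu_e|$. Since $\phi$ is 1-Lipschitz,

$$\Gamma(\theta^*+D,\theta^*)\ge\sum_e\{\varphi_e(D_e)+w_e\}-2\|D\|\|\mu\|-32\|\mu\|^2-2\sum_ew_e\mathbf 1\{|D_e|\le4\zeta_e\}.$$

Define

$$\begin{aligned}\Omega_1&=\sup_D\Big\{\sum_e\big(\mathbb E\varphi_e(D_e)-\varphi_e(D_e)\big)-\|D\|^2/24\Big\},\\ \Omega_2&=\sup_D\Big\{\sum_{e\notin S}w_e\mathbf 1\{|D_e|\le4\zeta_e\}-\|D\|^2/24\Big\},\\ \Omega_3&=\sup_D\Big\{\sum_{e\in S}w_e\mathbf 1\{|D_e|\le4\zeta_e\}-\|D\|^2/3\Big\}.\end{aligned}$$

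Using (A.2) and $2\|D\|\|\mu\|\le\|D\|^2/24+24\|\mu\|^2$, we obtain

$$\Gamma(\theta^*+D,\theta^*)\ge\|D\|^2/8-\Omega,\qquad\Omega=\Omega_1+2\Omega_2+2\Omega_3+56\|\mu\|^2.$$

As $\Gamma$ is antisymmetric, $\sup_y\Gamma(\theta^*,y)\le\Omega$. Therefore $\Gamma(\tilde\theta,\theta^*)\le\Omega+1/T$, and

$$\|\tilde\theta-\theta^*\|^2\le16\Omega+8/T.$$

Lemmas A.2–A.4 below give $\mathbb E\Omega_1+\mathbb E\Omega_2\le Cn^2r_0$. Lemmas A.3–A.5 give $\mathbb E\Omega_3\le Cn^2(r_0+g)$ for every $h$. Lemma A.6 gives $\mathbb E\Omega_3\le1/T$ when $h\ge h_0$. The triangle inequality completes the proof. ∎

For a partition $z$, let $V_z$ be the space of real arrays constant on its block pairs, and put $\mathcal L_z=V_z+\mathbb R\theta^*$. There are at most $k^n$ such spaces, each of dimension at most $k^2$, and every $D$ lies in one of them.

**Lemma A.2.** $\mathbb E\Omega_1\le C\delta^2(k^2+n\log k)$.

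*Proof.* We have $\varphi_e(0)=0$ and $|\varphi_e|\le\delta^2$. Where clipping is inactive, $(x-X_e)^2\le X_e^2+\delta^2$. So $\varphi_e$ is Lipschitz with constant $Y_e=2(|X_e|+\delta)$, and $\mathbb EY_e^2\le16\delta^2$.

Let $Z_{z,r}$ be the supremum of $\sum_e(\mathbb E\varphi_e(D_e)-\varphi_e(D_e))$ over $D\in\mathcal L_z$ with $\|D\|\le r\delta$. Writing $\Pi$ for orthogonal projection, symmetrization and contraction give

$$\mathbb EZ_{z,r}\le2r\delta\,\mathbb E\|\Pi_{\mathcal L_z}(\varepsilon Y)\|\le8\delta^2rk.$$

Talagrand's inequality with $b=2\delta^2$ and $v=16\delta^4r^2$ yields $\mathbb P(Z_{z,r}>\delta^2r^2/96)\le e^{-cr^2}$ for $r\ge Ck$.

If $\Omega_1>\delta^2r^2/96$, then splitting $\|D\|$ into dyadic ranges shows that $Z_{z,2^jr}>\delta^24^jr^2/96$ for some $z$ and some $j\ge0$. For $r\ge Ck$ this has probability at most $k^n\sum_je^{-c4^jr^2}$. Integrating this tail proves the lemma. ∎

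For an array $U$, define $N(U)=\sup_{D\ne0}|\langle U,D\rangle|/\|D\|$.

**Lemma A.3.** $\mathbb E\Omega_2\le C\,\mathbb EN(\varepsilon\zeta^{\rm g})^2$ *and* $\mathbb E\Omega_3\le C\,\mathbb EN(\varepsilon\zeta^{\rm b})^2$.

*Proof.* Let $\xi=\zeta^{\rm g}$ or $\zeta^{\rm b}$, respectively. When $|D_e|\le4\zeta_e$,

$$w_e\le2|D_e|(|D_e|-\delta)_+\le8\zeta_e(|D_e|-\delta)_+.$$

The relevant sum is therefore at most $8\sum_e\xi_e(|D_e|-\delta)_+$. The mean of this bound is at most $8\psi\|D\|^2/(4\delta)\le\|D\|^2/48$. After centering, symmetrization and contraction bound the expected supremum by

$$\mathbb E\sup_D\{16\langle\varepsilon\xi,D\rangle-\|D\|^2/48\}\le C\,\mathbb EN(\varepsilon\xi)^2.\qquad∎$$

### A.3 Blocks of Arbitrary Size

**Lemma A.4.** *We have*

$$\mathbb EN(\varepsilon\zeta^{\rm g})^2\le Cn^2r_0,\qquad\mathbb EN(\varepsilon\zeta^{\rm b})^2\le C\Big(\frac{k^2}T+\frac{n\log k}{\log(eT)}\Big).$$

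*Proof.* Let $U$ be either array. By (A.1), its entries are independent and symmetric, with $\|U_e\|_{L^{2a}}^2\le C/T$ and $\mathbb Ee^{U_e^2/\kappa^2}\le2$. Here $\kappa^2=C/T$ for the first array and $\kappa^2=1/\log(eT)$ for the second.

For any unit array $u$, the variable $V=\langle U,u\rangle$ has sub-Gaussian norm at most $C\kappa$. Khintchine's and Minkowski's inequalities give $\|V^2\|_{L^a}\le C/T$. For $s=c/\kappa^2$, Hölder's inequality then gives

$$\mathbb Ee^{sV^2}\le1+s\|V^2\|_{L^a}\|e^{sV^2}\|_{L^{a/(a-1)}}\le e^{Cs/T}.$$

Now $\|\Pi_{V_z}U\|^2$ is a sum of at most $k^2$ independent variables of the form $V^2$. By Jensen's inequality,

$$\mathbb E\max_z\|\Pi_{V_z}U\|^2\le s^{-1}\log\big(k^ne^{Csk^2/T}\big)\le C(\kappa^2n\log k+k^2/T).$$

The space $\mathcal L_z$ has at most one further orthogonal direction, which is bounded in the same way. Finally, $N(U)\le\max_z\|\Pi_{\mathcal L_z}U\|$. ∎

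This covers the regime $T^a\le k$. The next lemma covers the other two.

**Lemma A.5.** *If $T^a>k$, then $\mathbb EN(\varepsilon\zeta^{\rm b})^2\le Cn^2g$.*

*Proof.* Put $U=\varepsilon\zeta^{\rm b}$. The bound $\mathbb EN(U)^2\le\mathbb E\|U\|^2\le Cn^2q$ settles the case $T^a>n^2/k$. Assume from now on the middle regime, so that $d=d_*\ge1$. View $U$ as a symmetric matrix with zero diagonal.

**Step 1: Filling in the diagonal.** Write $D=\theta'-\theta^*$, with partitions $z'$ and $z^*$. Extend both arrays to the diagonal by their within-block values, chosen arbitrarily for singletons. Let $\bar D$ be the difference, with $\bar D_{ii}$ reset to zero whenever $i$ is a singleton of either partition. Every row of $\bar D$ lies in the span of the block indicators of $z'$ and $z^*$, so $\operatorname{rank}\bar D\le2k$.

Order each block cyclically. For a node $i$ that is a singleton of neither partition, let $j$ and $l$ be its successors in $z^*$ and $z'$. If $j=l$, then $\bar D_{ii}=D_{ij}$. Otherwise $\theta'_{jl}=\theta'_{ij}$ and $\theta^*_{jl}=\theta^*_{il}$, so

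$$\bar D_{ii}=D_{il}+D_{ij}-D_{jl}.$$

Each of the ordered pairs $(i,l)$, $(i,j)$ and $(j,l)$ determines $i$. Hence $\sum_i\bar D_{ii}^2\le18\|D\|^2$ and $\|\bar D\|_F^2\le20\|D\|^2$.

Since $\langle U,D\rangle=\frac12\operatorname{tr}(U\bar D)$, the quantity $N(U)^2$ is at most five times the sum of the $2k$ largest squared singular values of $U$. By Hölder's inequality, for any integer $r\ge1$,

$$N(U)^2\le10k\big(\operatorname{tr}U^{2r}/(2k)\big)^{1/r}.\tag{A.3}$$

**Step 2: Moments of the entries.** Take $r=\lfloor\log m\rfloor+1\le n$. For integers $s\ge1$, the inequality $x^{s-1}e^{-x}\le(s-1)!$ gives

$$nq=dm^{-1/d}\le ed\,e^{-r/d}\le er\,(s-1)!\,(d/r)^s.$$

Thus $\mathbb EU_e^{2s}\le Cq\le(r/n)(Cd/r)^s\,\mathbb E\mathsf g^{2s}$, where $\mathsf g$ is standard normal.

**Step 3: Compression.** We use the comparison with a smaller Gaussian matrix introduced by Bandeira and van Handel (2016). Expand $\mathbb E\operatorname{tr}U^{2r}$ over closed walks. Only walks that use every edge an even number of times contribute.

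Fix such a walk up to relabeling, with $v$ vertices and edge multiplicities $2s_1,\dots,2s_l$. Then $v-1\le l\le r$ and $\sum_is_i=r$. Its at most $n^v$ labelings contribute at most

$$n^v(r/n)^{v-1}(Cd/r)^r\prod_i\mathbb E\mathsf g^{2s_i}=\frac nr\,(Cd/r)^r\,r^v\prod_i\mathbb E\mathsf g^{2s_i}.$$

The same walk has at least $r^v$ labelings by $2r$ vertices. Let $\mathsf G$ be a $2r\times2r$ symmetric standard Gaussian matrix with zero diagonal. The standard bound $\mathbb E\|\mathsf G\|_{\rm op}^{2r}\le(Cr)^r$ gives

$$\mathbb E\operatorname{tr}U^{2r}\le\frac nr(Cd/r)^r\,\mathbb E\operatorname{tr}\mathsf G^{2r}\le2n(Cd)^r.$$

By (A.3) and Jensen's inequality, $\mathbb EN(U)^2\le Ckd\,m^{1/r}\le Ckd$. ∎

### A.4 Large Blocks

The next lemma shows that, with high probability, the bad edges carry at most a third of the squared norm of every $D$, however the competing partition is chosen.

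**Lemma A.6.** *If $h\ge h_0$, then $\mathbb P(\Omega_3>0)\le2/(n^2T)$. Consequently $\mathbb E\Omega_3\le1/T$.*

*Proof.* Let $\bar S\subset[n]^2$ consist of the diagonal and both orientations of every bad edge. Consider two properties.

- **(a)** For each node $i$ and each block $B$ of $z^*$, $|\bar S\cap(\{i\}\times B)|\le\nu|B|$.
- **(b)** For all $I,J\subset[n]$ of size at least $h$, $|\bar S\cap(I\times J)|\le\nu|I||J|$.

**Step 1: Both properties are likely.** By averaging over subsets, it suffices to check (b) for $|I|=|J|=h$. Note that $h\ge16/\nu$. A failure of (a) therefore requires at least $\nu|B|/2$ bad edges among at most $|B|$. A failure of (b) requires at least $\nu h^2/4$ bad edges among at most $h^2$.

Among $L$ given edges, at least $x$ are bad with probability at most $(eLp/x)^x$. By (A.1), the total failure probability is at most

$$n^2(eT)^{-\nu h/2}+n^{2h}(eT)^{-\nu h^2/4}\le2/(n^2T),$$

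because $(eT)^{-\nu h/4}\le(nT)^{-4}$.

**Step 2: A reflection argument.** Assume (a) and (b). Extend $\theta'$ and $\theta^*$ to the diagonal by their block values, and let $\bar D=\theta'-\theta^*$. Let $P$ be the $n\times n$ orthogonal projection that averages over the blocks of $z'$. Put

$$F=(I-P)\bar D=-(I-P)\theta^*.$$

The rows of $F$ are constant on the blocks of $z^*$, and $\|F\|_F\le\|\bar D\|_F$. By symmetry of $\bar D$,

$$\bar D=F+\tfrac12F^\top+P\bar DP+\tfrac12(2P-I)F^\top.$$

By (a), the restrictions of $F$ and $F^\top$ to $\bar S$ each have norm at most $\sqrt\nu\|\bar D\|_F$. The matrix $P\bar DP$ is constant on the block pairs of $z'$, so (b) gives the same bound for it. The matrix $2P-I$ is orthogonal, so the last term has norm at most $\frac12\|\bar D\|_F$. Hence

$$\|\bar D\mathbf 1_{\bar S}\|_F^2\le\big(\tfrac12+\tfrac52\sqrt\nu\big)^2\|\bar D\|_F^2\le\tfrac13\|\bar D\|_F^2.$$

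The diagonal enters the left side with weight $1$ and the right side with weight $1/3$, so it can be dropped from both. This gives $\sum_{e\in S}D_e^2\le\|D\|^2/3$ for all $D$, and so $\Omega_3=0$.

The bound on the mean follows because $\Omega_3\le n^2/2$ always. ∎

## B Proofs of the Lower Bounds

### B.1 The Edge Processes

For real $\ell\ge1$, let $Q_\ell$ be the following stationary chain. At each step it keeps its value with probability $1-1/(2\ell)$, and otherwise redraws it from $\mathrm{Bernoulli}(\pi_\ell)$, where

$$\pi_\ell=(a\ell)^{-a}/8.$$

By the Markov property, the covariance of two events as in Assumption 1 equals the covariance of $[0,1]$-valued functions of $A^{(s)}$ and $A^{(s+t)}$. Its modulus is therefore at most

$$\pi_\ell e^{-t/(2\ell)}\le\pi_\ell\big(2a\ell/(et)\big)^a\le t^{-a}.$$

So $Q_\ell$ satisfies Assumption 1. We use two pairs of edge laws $(P_0,P_1)$, restricted to the window, whose contact probabilities differ by $\Delta$.

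**The Bernoulli pair** consists of i.i.d. sequences with means $1/2$ and $1/2+\Delta$. If $\Delta=(16LT)^{-1/2}$, Pinsker's inequality gives $\mathrm{TV}(P_0^{\otimes L},P_1^{\otimes L})\le1/2$.

**The persistent pair** has $P_0=Q_T$ and $P_1$ always on, so $\Delta\ge7/8$. Under $P_0$ the window is entirely on with probability at least $q_1=\pi_T/2=c_1q$, where $c_1=a^{-a}/16$. Thus $P_0=q_1P_1+(1-q_1)P_2$ for some law $P_2$.

For the persistent pair, call an edge *marked* if it is drawn from $P_1$, either directly or through this mixture. The data can be simulated from the marks. A lower bound on the Bayes risk given the marks therefore applies to the data as well.

We repeatedly use the identity that the Bayes risk equals $\frac12\mathbb E\|\theta-\theta'\|^2$, where $\theta'$ is an independent draw from the posterior.

### B.2 Main Results

*Proof of the lower bounds in Theorems 3.1 and 3.2.* In both theorems, either $h=1$ or $kh\le n/2$.

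**The term $r_0$.** Take $k-1$ blocks of size $h$ and put the remaining nodes in one block. Give each pair of distinct small blocks the law $P_0$ or $P_1$ by independent fair coins, using the Bernoulli pair with $L=h^2$. All other edges have law $P_0$. Each two-point problem has Bayes risk at least $h^2\Delta^2(1-\mathrm{TV})/4\ge c/T$. Thus $n^2\mathcal R(h)\ge ck^2/T$. Lemma B.1(i) gives $n^2\mathcal R(h)\ge cn\log k/T$. This proves the lower bound in Theorem 3.2(1).

**Theorem 3.2(2).** Put $K=\lceil q_1^{-h}\rceil$. If the constant in the hypothesis is small enough, then

$$\log K\le Ch\log(eT)\le\tfrac12\log k,$$

so $K\le k/2$. Lemma B.1(ii) gives $n^2\mathcal R(h)\ge cn\log k/\log(eT)$. Moreover $T^a\le K\le k$, so Proposition 3.1 gives the matching upper bound.

**The term $g$ for $h=1$.** If $T^a\le k$, apply Lemma B.1(ii) with $K=\max\{2,\lfloor T^a/2\rfloor\}$. Then $Kq_1\ge c_1/4$ and $\log K\le a\log(eT)$, which gives $\mathcal R(1)\ge cg$.

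If $T^a>k$, the same lemma with $K=\lfloor k/2\rfloor$ gives $n^2\mathcal R(1)\ge cnkq$. Set $(d,\rho)=(d_*,1)$ in the middle regime and $(d,\rho)=(1,n^2q/k)$ in the last. In both regimes,

$$d\ge1,\qquad\rho\le1,\qquad nq=\rho\,d\,m^{-1/d},\qquad n^2g=kd\rho.\tag{B.1}$$

If $m^{1/d}\le16/c_1$, then $n^2g\le Cnkq$ and we are done. Otherwise Lemma B.2 applies. ∎

**Lemma B.1.** *Suppose $h=1$ or $kh\le n/2$. Then:*

*(i) $n^2\mathcal R(h)\ge cn\log k/T$.*

*(ii) For every integer $2\le K\le k/2$,*

$$n^2\mathcal R(h)\ge c\,nh\,\frac{\log k}{\log K}\min\{1,Kq_1^h\}.$$

*Proof.* Let $d=\lfloor\log(k/2)/\log K\rfloor$, so that $d\ge\log k/(4\log K)$. Create hub blocks $H_{s,t}$ of size $h$, for $s\in[d]$ and $t\in[K]$. Every other node $i$ receives a label $J_i\in[K]^d$. Its edges to $H_{s,J_i(s)}$, $s\in[d]$, have law $P_1$. All other edges have law $P_0$. This model has at most $dK+K^d\le2K^d\le k$ blocks.

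If $h>1$, reserve $h$ nodes for each label, so that all blocks are large enough. In either case at least $n/2$ nodes remain, and we give them independent uniform labels.

The Bayes problem splits over the pairs $(i,s)$. Each pair contributes $h\Delta^2\,\mathbb P(J'\ne J)$, where $J=J_i(s)$ and $J'$ is a posterior draw.

For (i), take $K=2$ and the Bernoulli pair with $L=h$. The two hypotheses $P_1^{\otimes h}\otimes P_0^{\otimes h}$ and $P_0^{\otimes h}\otimes P_1^{\otimes h}$ have overlap $1-\mathrm{TV}\ge1/4$. So $\mathbb P(J'\ne J)\ge1/8$, while $h\Delta^2=1/(16T)$.

For (ii), take the persistent pair. The posterior is uniform over those $t$ for which all edges from $i$ to $H_{s,t}$ are marked. Hence

$$\mathbb P(J'\ne J)\ge\tfrac12\big(1-(1-q_1^h)^{K-1}\big)\ge\tfrac18\min\{1,Kq_1^h\}.$$

Summing over at least $nd/2$ pairs proves both claims. ∎

**Lemma B.2.** *In the setting of (B.1), if $m^{1/d}>16/c_1$, then $n^2\mathcal R(1)\ge ckd\rho$.*

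*Proof.* The hypothesis gives $m\ge16$ and $d\le\log m$. Put $j=\max\{1,\lfloor d/2\rfloor\}$ and $s=\lceil j/2\rceil$, so that $j\le d\le4j$.

**Step 1: The prior.** Choose $k'=\lfloor k/4\rfloor$ disjoint sets of $\lfloor m\rfloor$ candidate hubs, and pick one hub uniformly from each. Among the non-candidate nodes, of which there are at least $3n/4$, choose uniformly $k'$ disjoint sets of $s$ leaves, one for each hub. Using the persistent pair, give the edges of these stars the law $P_1$ and all other edges the law $P_0$. The model has at most $2k'+1\le k$ blocks.

**Step 2: Reduction to one star.** The edge sets joining each candidate set to the non-candidates are disjoint, so we may bound the risk on each separately. Fix one star and reveal the others. There remain $L\in[n/2,n]$ available leaves. Given the marks, the posterior is uniform over fully marked $s$-stars with a candidate hub and available leaves.

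Let $\mathcal E$ be the event that the true hub has at most $j$ marked edges to available leaves, while some other candidate has at least $j$. On $\mathcal E$, a posterior draw has the wrong hub with probability at least $1/2$. The Bayes risk for this star is therefore at least $s\Delta^2\mathbb P(\mathcal E)/2$.

**Step 3: The probability of $\mathcal E$.** The true hub has $s+\mathrm{Bin}(L-s,q_1)$ marks. Since $nq_1\le d/16\le j/4$, Markov's inequality shows that this exceeds $j$ with probability at most $2nq_1/j\le1/2$.

For another candidate, form $j$ disjoint groups of available leaves, each of size $\lfloor L/j\rfloor\ge n/(4j)$. Each group contains a mark with probability at least $nq_1/(8j)\ge c_1\rho m^{-1/d}/8$. So the candidate has at least $j$ marks with probability at least

$$\big(c_1\rho m^{-1/d}/8\big)^j.$$

For $j=1$ this is at least $c_1\rho/(8m)$. For $j\ge2$ we have $\rho=1$ and $j\le d/2$, so it is at least $m^{-2j/d}\ge1/m$.

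There are at least $m/2$ other candidates, independent of one another and of the true hub. Hence $\mathbb P(\mathcal E)\ge c\rho$. Summing over the $k'\ge k/8$ stars and using $s\ge d/8$ completes the proof. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* Put $u=\min\{k,\sqrt n,T^a\}$, $\ell=(uT)^{1/(a+1)}\in[1,T]$ and $\pi=\pi_\ell$. Then $u\pi\asymp(u/T^a)^{1/(a+1)}$, so it suffices to find a model with risk at least $cu^2\pi^2/n$. As $u^2\le n$, a risk of $c\pi^2$ also suffices.

Write $\Lambda_e=\Lambda(A_e)$ and $\Lambda_0=\Lambda(0,\dots,0)$.

**Case 1: $|\Lambda_0|\ge\pi/4$.** If every edge is always off, then $\theta=0$ and $\hat\theta^\Lambda\equiv\Lambda_0$. The risk is at least $c\pi^2$.

In the remaining cases every edge has law $Q_\ell$, so $\theta\equiv\pi$.

**Case 2: $|\mathbb E\Lambda_e-\pi|\ge\pi/4$.** Every $V_z$ contains the constant arrays, so $\hat\theta^\Lambda$ has the same average over edges as $(\Lambda_e)$. Jensen's inequality gives risk at least $c\pi^2$.

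**Case 3: Neither inequality holds.** Call an edge *active* if it is on at some time in the window. An edge is active with probability

$$p_1\le\pi\big(1+T/(2\ell)\big)\le2\pi T/\ell\le1/(4u).$$

It follows that

$$\mathbb E[(\Lambda_e-\pi)\mathbf 1\{e\text{ active}\}]=(\mathbb E\Lambda_e-\pi)+(1-p_1)(\pi-\Lambda_0)\ge-\frac\pi4+\frac{9\pi}{16}\ge\frac\pi4.$$

Fix $K=\lceil u/4\rceil\le n/2$ hubs in some order. Join each other node to the first hub with which it has an active edge, if there is one. Let $\mathcal S$ be the resulting set of at most $n$ edges. Its indicator is constant on the block pairs of a partition with at most $2K+1\le k$ blocks.

Since $\theta$ is constant, Pythagoras' theorem gives

$$\|\hat\theta^\Lambda-\theta\|=\max_z\|\Pi_{V_z}(\Lambda_e-\pi)_e\|\ge n^{-1/2}\sum_{e\in\mathcal S}(\Lambda_e-\pi).$$

By independence, the last sum has expectation at least

$$(n-K)\sum_{i=1}^K(1-p_1)^{i-1}\frac\pi4\ge\frac{nu\pi}{64}.$$

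Jensen's inequality now gives $n^{-2}\mathbb E\|\hat\theta^\Lambda-\theta\|^2\ge cu^2\pi^2/n$. ∎

*Proof of Corollary 4.1.* Constants may now depend on $(a,\alpha,M)$. The time averages have risk at most $C/T$, so it remains to attain the second bound. Put

$$k=\max\{4,\lceil(n^2T)^{1/(2\alpha+2)}\rceil\},\qquad h=\lfloor n/k\rfloor.$$

Suppose first that $h\ge h_0$. Sort the nodes by latent position and cut them into $k$ runs of $h$ or $h+1$ nodes. The length of the interval spanned by a run is $\mathrm{Beta}(j,n+1-j)$ for some $j\le h$, so its second moment is at most $2/k^2$. The Hölder condition and Jensen's inequality show that the array $\theta^*$ of block averages satisfies $\mathbb E\|\theta-\theta^*\|^2\le Cn^2k^{-2\alpha}$. Proposition 3.1, applied conditionally on the latent variables, bounds the risk by $C(k^{-2\alpha}+r_0)$. This is the required bound.

Suppose instead that $h<h_0$. If $T>n^\alpha$, then $h_0$ is bounded. If $T\le n^\alpha$, then $cn^{\alpha/(2\alpha+2)}\le n/k\le C\log n$, so $n$ is bounded. In both cases $k\ge cn$, and

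$$1/T\le Ck^2/(n^2T)\le C(n^2T)^{-\alpha/(\alpha+1)}.$$

The time averages therefore attain the second bound as well. ∎
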